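\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\poly}{\mathrm{poly}(n)}
\begin{document}
\title{The High Rate Reliability Function of Discrete Energy Harvesting Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless channels whose transmitter is powered by i.i.d.\ energy arrivals of finite mean and has a symbol that costs no energy. We determine the reliability function in three settings, at all rates between a critical rate and capacity. This interval is nonempty whenever the channel has positive dispersion. For a buffer that grows to infinity sublinearly in the blocklength, the answer is a single letter formula. For a linear or infinite buffer, it is the limiting value of a game, with an explicit approximation error. For an infinite buffer with arrivals known in advance, it is a second single letter formula. The three answers can be distinct. In particular, the infinite buffer need not be the limit of large finite buffers. At these rates it multiplies the error exponent by at most three, and the constant three is best possible. For an infinite buffer and arrivals of finite variance, we also find the exact moderate deviations coefficient of discrete and Gaussian channels, provided the combined dispersion of the noise and the arrivals is positive.
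\end{abstract}

\section{Introduction}
At a fixed rate below capacity, the smallest probability of error of a memoryless channel decays exponentially with the blocklength. The exponent is called the reliability function, and it tells us how long a code must be when errors have to be very rare. For a discrete memoryless channel (DMC) it is known above a critical rate, where the random coding bound meets the sphere packing bound \cite{Gal,SGB,CK}.

An energy harvesting (EH) transmitter can spend only the energy that has already arrived and that its buffer was able to hold. An error may then be caused by the noise, by a poor harvest, or by a combination of the two. The encoder watches the harvest and may react to it, while the decoder does not see it. Most refined analyses of this model assume an infinite buffer, which is regarded as an idealization of a large battery.

The capacity of the additive white Gaussian noise (AWGN) channel with an infinite buffer was found in \cite{OU,RSV}. For finite buffers, capacity formulas and bounds are given in \cite{SNO,MH}. Finite blocklength achievable rates appeared in \cite{Yang,FTY}. Shenoy and Sharma \cite{SS} gave achievability and converse bounds with second order terms of order $\sqrt n$ for the EH-AWGN channel and the EH-DMC. Further bounds for the Gaussian case are in \cite{FTO,FYY}. These finite blocklength results concern a fixed probability of error.

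Less is known when the probability of error vanishes. The moderate deviations coefficient of ordinary memoryless channels was found in \cite{AW,PV}. Bounds on it for EH channels are stated in \cite{SS,DSS}, and \cite{SS} asks for matching bounds. The save and transmit scheme of \cite{SS} treats an energy outage as an error. We instead let the code adapt to a shortfall, and we prove converses that hold against every such adaptation. We know of no earlier determination of the reliability function of the EH-DMC.

\subsection{Main Contributions}
We consider any DMC with a zero energy symbol and any i.i.d.\ arrivals of finite positive mean. For rates between a critical rate $R_c$ and capacity, we find the reliability function for unbounded sublinear buffers (Theorem \ref{T1}), for linear and infinite buffers (Theorem \ref{T2}), and for an infinite buffer with non-causal knowledge of the arrivals (Theorem \ref{T3}).

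Theorem \ref{T4} compares the answers. They agree for the binary symmetric channel (BSC) and the binary erasure channel (BEC). They agree near capacity for channels with linearly independent rows and positive dispersion. In general they differ, because a transmitter that stores a linear amount of energy can postpone its choice of input distribution until it has seen part of the harvest. At rates above $R_c$, storage and foreknowledge together can at most triple the exponent of large finite buffers. An infinite buffer alone can come arbitrarily close to tripling it.

Finally, Theorem \ref{T5} answers the moderate deviations question of \cite{SS} for both channel types. It assumes an infinite buffer, arrivals of finite variance and a positive combined dispersion.

Several of our tools come from earlier work. The codes use Shannon strategies \cite{Sh}, Gallager's bound \cite{Gal} and maximum mutual information decoding \cite{CK}. Adapting a code to the harvest block by block appears in \cite{FTO}. The converses use Haroutunian's change of measure \cite{Har}. Changing the auxiliary channel from block to block, depending on the message, is Augustin's idea as developed by Nakibo\u{g}lu \cite{Nak}. We steer that change by online gradient ascent \cite{Zin}, in the spirit of Blackwell approachability \cite{Bla}. Zong \cite{Zong} recently used a different game to describe the reliability function of DMCs with feedback.

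\section{Preliminaries}
\subsection{Basic notation}
Logarithms are natural, $(u)^+=\max\{u,0\}$, and boldface letters are vectors. We write $\poly$ for a factor bounded by a polynomial in $n$ when all other parameters are fixed. The notation $I(p;V)$, $D(V\|W|p)$ and the basic estimates on types are those of \cite{CK}. By the \emph{minimax theorem} we mean the following statement \cite{Fan}. If a real function is convex in one variable and concave in the other, on convex sets, and is continuous in a variable whose set is compact, then the infimum and supremum may be exchanged.

\subsection{DMC with cost constraints}
Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$, in which every output is reachable. The symbol $x$ uses energy $\Lambda(x)\ge0$, and there is a symbol $x_0$ with $\Lambda(x_0)=0$. For an input distribution $p$, let $\Lambda(p)=\sum_xp(x)\Lambda(x)$. The capacity cost function is $C(a)=\max_{\Lambda(p)\le a}I(p;W)$.

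For $\rho\ge0$, put $s=1/(1+\rho)$ and define
\begin{align*}
g(\rho,p)&=\min_V\big[D(V\|W|p)+\rho I(p;V)\big],\qquad G(\rho,a)=\max_{\Lambda(p)\le a}g(\rho,p),\\
d_\rho(x,Q)&=-(1+\rho)\log\sum_yW(y|x)^sQ(y)^{1-s}.
\end{align*}
The minimum may be restricted to the compact set of channels $V\ll W$. Hence $g$ is continuous. It is concave in each variable, and $0\le g(\rho,p)\le\rho I(p;W)$. The function $G$ is continuous, it is concave and nondecreasing in $a$, and $G(\rho,a)/\rho$ is nonincreasing in $\rho$. However, $G$ need not be concave in $\rho$.

The function $d_\rho(x,Q)$ is convex in $Q$ and equals $\min_v[D(v\|W(\cdot|x))+\rho D(v\|Q)]$. Since $I(p;V)=\min_QD(V\|Q|p)$,
\begin{equation}
g(\rho,p)=\inf_Q\sum_xp(x)d_\rho(x,Q).\label{dual}
\end{equation}
Mixing $Q$ with weight $t$ of the uniform distribution increases $d_\rho$ by at most $-\rho\log(1-t)$. So the infimum may be taken over positive $Q$.

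\begin{lem}\label{round}
Fix $\kappa\ge0$. For every $p$ and $\ell$, there is an $\ell$-type $\tilde p$ with $\ell\Lambda(\tilde p)\le(\ell\Lambda(p)-\kappa)^+$ and $\|\tilde p-p\|_1=O(1/\ell)$, uniformly in $p$.
\end{lem}
\begin{proof}
Take an integer $c\ge0$ with $c\Lambda(x)\ge\kappa$ whenever $\Lambda(x)>0$. Set $\ell\tilde p(x)=(\lfloor\ell p(x)\rfloor-c)^+$ for $x\ne x_0$, and give the remaining mass to $x_0$. If $\Lambda(\tilde p)>0$, then some symbol of positive cost has lost at least $c$ occurrences.
\end{proof}

\subsection{Energy arrivals, codes and probability of error}
The arrivals $E_i\ge0$ are i.i.d.\ with mean $P\in(0,\infty)$. For $\lambda\ge0$ and $0\le a\le P$, let
\[
\psi(\lambda)=-\log\mathbb E[e^{-\lambda E_1}],\qquad J(a)=\sup_{\lambda\ge0}[\psi(\lambda)-\lambda a].
\]
The function $J$ is convex, nonincreasing and lower semicontinuous, and it vanishes only at $P$. For $\lambda>0$, equality holds in $\psi(\lambda)\le J(a)+\lambda a$ exactly when $a=\psi'(\lambda)$. By the Chernoff bound and Cram\'er's theorem \cite[Cor.~2.2.19]{DZ},
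\begin{equation}
J(a)\le-\frac1\ell\log\Pr[E_1+\dots+E_\ell\le\ell a]\longrightarrow J(a).\label{cramer}
\end{equation}
The convergence is uniform on each set $\{a:J(a)\le T\}$, since the functions are monotone and $J$ is continuous on this compact interval. Also, $J(a)<\infty$ implies $\Pr[E_1\le a]>0$.

The buffer has size $B\in(0,\infty]$ and starts at $b_0=0$. In slot $i$ we require $\Lambda(X_i)\le b_{i-1}+E_i$, and then $b_i=\min\{B,b_{i-1}+E_i-\Lambda(X_i)\}$. Unrolling the recursion gives the equivalent constraints
\begin{equation}
\sum_{i=1}^t(\Lambda(X_i)-E_i)\le0,\qquad\sum_{i=u}^t(\Lambda(X_i)-E_i)\le B\qquad(1\le u\le t\le n).\label{window}
\end{equation}
A code of rate $R>0$ has $M=\lceil e^{nR}\rceil$ messages. Its input $X_i$ is a function of the message and of $E_1,\dots,E_i$, and it always satisfies \eqref{window}. The decoder sees only the $n$ outputs. Let $\varepsilon^*(n,R,B)$ be the infimum of the maximal probability of error. It is nonincreasing in $B$.

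Our converses are proved for the average probability of error. Our random codes have $2M$ messages, of which we keep the better half. Thus all results hold under both criteria. When time is divided into blocks, $S_k$ denotes the energy harvested in block $k$.

\subsection{Energy Harvesting DMC}
Write $C=C(P)$, and let $\nu$ be the left derivative of $C(\cdot)$ at $P$. Let $\Pi$ be the set of $p$ with $\Lambda(p)\le P$ and $I(p;W)=C$. Its members maximize $I(p;W)-\nu\Lambda(p)$ over all distributions. They share one output distribution $Q^*$, which is positive by the Kuhn--Tucker conditions. The channel dispersion is
\[
v_{\min}=\min_{p\in\Pi}\sum_xp(x)\,\mathrm{Var}\Big[\log\frac{W(Y|x)}{Q^*(Y)}\,\Big|\,X=x\Big].
\]
Define the critical rate
\[
R_c=\sup\Big\{\frac1K\sum_{k=1}^K\partial_\rho^+g(1,p_k):\ K\ge1,\ \frac1K\sum_{k=1}^K\Lambda(p_k)\le P\Big\},
\]
where $\partial_\rho^+$ is the right derivative. By concavity, $R_c\le G(1,P)$. If $v_{\min}>0$, then $G(\rho,P)<\rho C$ for every $\rho>0$, and so $R_c<C$. Indeed, a feasible $p\notin\Pi$ has $g(\rho,p)\le\rho I(p;W)<\rho C$. For $p\in\Pi$, use \eqref{dual} with $Q=Q^*$ and the strict Jensen inequality.

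The analogue of Gallager's function and the associated exponents are
\[
F(\rho)=\min_{0\le a\le P}[J(a)+G(\rho,a)],\qquad
\sE_r(R)=\max_{0\le\rho\le1}[F(\rho)-\rho R],\qquad
\sE_{sp}(R)=\sup_{\rho\ge0}[F(\rho)-\rho R].
\]
For $R\ge R_c$ and $\Lambda(p)\le P$, the function $g(\rho,p)-\rho R$ is nonincreasing on $\rho\ge1$. Hence $\sE_{sp}(R)=\sE_r(R)$. The same equality holds for $R\ge F(1)$, since $F(\rho)/\rho$ is nonincreasing.

\begin{theo}[Sublinear buffers]\label{T1}
Let $0<R'<R$.
\begin{enumerate}
\item (Achievable bound) For every $\eta>0$, there is a finite $B$ such that
\[
\liminf_{n\to\infty}-\frac1n\log\varepsilon^*(n,R,B)\ge\sE_r(R)-\eta.
\]
\item (Converse bound) If $B_n=o(n)$, then
\[
\limsup_{n\to\infty}-\frac1n\log\varepsilon^*(n,R,B_n)\le\sE_{sp}(R').
\]
This holds even if the encoder has noiseless feedback and the decoder knows the arrivals.
\end{enumerate}
Consequently, if $B_n\to\infty$, $B_n=o(n)$ and $R>\min\{R_c,F(1)\}$, then $-\frac1n\log\varepsilon^*(n,R,B_n)\to\sE_r(R)$.
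\end{theo}

For larger buffers we need a game between nature and the encoder.

\begin{defi}
Fix $\beta\in(0,\infty]$ and $K\ge1$. In round $k=1,\dots,K$, nature announces $a_k\in[0,P]$. The encoder replies with an input distribution $p_k$ such that
\begin{equation}
\sum_{j=1}^k(\Lambda(p_j)-a_j)\le0,\qquad\sum_{j=i}^k(\Lambda(p_j)-a_j)\le K\beta\quad(1\le i\le k).\label{legal}
\end{equation}
Both players see all earlier moves. The payoff is
\begin{equation}
\frac1K\sum_kJ(a_k)+\max_{0\le\rho\le1}\Big[\frac1K\sum_kg(\rho,p_k)-\rho R\Big].\label{pay}
\end{equation}
The value $\Gamma_K^\beta(R)$ is $\inf_{a_1}\sup_{p_1}\cdots\inf_{a_K}\sup_{p_K}$ of the payoff.
\end{defi}

\begin{theo}[Linear and infinite buffers]\label{T2}
Let $\beta\in(0,\infty]$ and $R_c<R<C$. The limit $\sE_\beta(R)=\lim_n-\frac1n\log\varepsilon^*(n,R,\beta n)$ exists, and for every $K$,
\[
\Gamma_K^\beta(R)-\Big(1+\frac{2P}\beta\Big)\frac CK\ \le\ \sE_\beta(R)\ \le\ \Gamma_K^\beta(R).
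\]
\end{theo}

\begin{theo}[Non-causal knowledge]\label{T3}
Let $R_c<R<C$ and $B=\infty$. Suppose that the encoder knows all $n$ arrivals in advance, but must still obey \eqref{window}. Then the optimal error exponent exists and equals
\[
\sE_{nc}(R)=\inf_\mu\max_{0\le\rho\le1}\Big[\int\big(J(a)+G(\rho,a)\big)\,d\mu(a)-\rho R\Big],
\]
where $\mu$ ranges over the finitely supported distributions on $[0,P]$.
\end{theo}

\begin{theo}[Comparison]\label{T4}
For $R_c<R<C$ and $\beta\in(0,\infty]$,
\begin{equation}
\sE_r(R)\le\sE_\beta(R)\le\sE_\infty(R)\le\sE_{nc}(R)\le3\,\sE_r(R).\label{chain}
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item If $G(\cdot,a)$ is concave on $[0,1]$ for every $a\in[0,P]$, then $\sE_{nc}=\sE_r$. If the rows of $W$ are linearly independent and $v_{\min}>0$, then $\sE_{nc}(R)=\sE_r(R)$ for all $R$ close enough to $C$.
\item For every $\eta>0$, there are a DMC, an arrival law and $R\in(R_c,C)$ with $\sE_\infty(R)>(3-\eta)\sE_r(R)$.
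\item For every nonconstant arrival law of finite mean, there are a DMC with nine inputs and four outputs, and $R\in(R_c,C)$, such that $\sE_r(R)<\sE_\beta(R)<\sE_{nc}(R)$ for all $\beta\in(0,\infty]$.
\end{enumerate}
\end{theo}

Theorem \ref{T1} is proved in Sections \ref{A1} and \ref{C1}, and Theorems \ref{T2} and \ref{T3} in Sections \ref{A2} and \ref{C2}. The proof of Theorem \ref{T4} is in Sections \ref{Comp} and \ref{Ex} and the Appendix.

\section{Achievability Bound for Finite Buffers}\label{A1}
We prove part 1) of Theorem \ref{T1}. Fix $\rho\in[0,1]$ and a block length $\ell$, and let $\mathcal A=\{jP/\ell:0\le j\le\ell\}$. For $a\in\mathcal A$, put $a^+=\min\{a+P/\ell,P\}$. Apply Lemma \ref{round} with $\kappa=P$ to a distribution attaining $G(\rho,a^+)$. This gives an $\ell$-type $p_a$ with
\begin{equation}
\Lambda(p_a)\le a,\qquad g(\rho,p_a)\ge G(\rho,a^+)-o(1),\label{pa}
\end{equation}
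uniformly in $a$ as $\ell\to\infty$.

\subsection{The scheme}
The first block is a saving phase, in which $x_0$ is sent. Let $a_k$ be the largest $a\in\mathcal A$ with $\ell a\le S_k$. In block $k+1$ we send a word of type $p_{a_k}$. It costs at most $\min\{S_k,\ell P\}$, so the first constraint in \eqref{window} holds. A window that starts in block $i+1$ and ends in block $k+1$ spends at most $2\ell P+\sum_{j=i+2}^kS_j$, and it contains the blocks $i+2,\dots,k$. Hence $B=2\ell P$ suffices.

\subsection{Lower bound derivation}
The levels $a_k$ are i.i.d., and their law satisfies $\pi(a)\le e^{-\ell J(a^+)}$. We therefore have $\lfloor n/\ell\rfloor-1$ uses of an ordinary DMC. Its input is a tuple $(\mathbf x_a)_{a\in\mathcal A}$ and its law is $\sum_a\pi(a)W^\ell(\mathbf y|\mathbf x_a)$. Draw each $\mathbf X_a$ uniformly from the type class of $p_a$. Gallager's bound \cite[Sec.~5.6]{Gal} gives an average probability of error at most $(2M)^\rho Z^{\lfloor n/\ell\rfloor-1}$, where
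\[
Z=\sum_{\mathbf y}\Big(\mathbb E\Big[\Big(\sum_a\pi(a)W^\ell(\mathbf y|\mathbf X_a)\Big)^s\Big]\Big)^{1+\rho}
\le|\mathcal A|^\rho\sum_a\pi(a)\sum_{\mathbf y}f_a(\mathbf y)^{1+\rho}.
\]
Here $f_a(\mathbf y)=\mathbb E[W^\ell(\mathbf y|\mathbf X_a)^s]$. We used the subadditivity of $u^s$ and the convexity of $u^{1+\rho}$.

The function $f_a$ is constant on each output type class $T_q$. For $\mathbf y\in T_q$, \eqref{dual} gives
\[
|T_q|f_a(\mathbf y)q^\ell(\mathbf y)^{1-s}\le\sum_{\mathbf y'}f_a(\mathbf y')q^\ell(\mathbf y')^{1-s}\le e^{-s\ell g(\rho,p_a)}.
\]
Raise this to the power $1+\rho$, use $q^\ell(T_q)\ge(\ell+1)^{-|\mathcal Y|}$, and sum over $q$. We obtain $\sum_{\mathbf y}f_a(\mathbf y)^{1+\rho}\le(\ell+1)^{2|\mathcal Y|}e^{-\ell g(\rho,p_a)}$. By \eqref{pa}, $Z\le e^{-\ell(F(\rho)-\eta)}$ for large $\ell$. Thus the exponent $F(\rho)-\rho R-\eta$ is achievable. Choosing the best $\rho$ completes the proof.

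\section{Achievability Bound for Linear and Infinite Buffers}\label{A2}
Fix $K$ and an encoder strategy that guarantees a payoff of at least $\Gamma$. Let $c=1+2P/\beta$, and use $K+1$ blocks of length $\ell=\lfloor n/(K+c)\rfloor$. Send $x_0$ in the first block and in the leftover slots.

After block $k\le K$, give the strategy the announcement $a_k=\min\{P,\lceil S_k\rceil/\ell\}$. Round its reply $p_k$ to a type $\tilde p_k$ by Lemma \ref{round} with $\kappa=K$, and send a word of this type in block $k+1$. We have $\ell a_j\le S_j+1$ and
\[
\ell\sum_{j=i}^k\Lambda(\tilde p_j)\le\Big(\ell\sum_{j=i}^k\Lambda(p_j)-K\Big)^+.
\]
By \eqref{legal}, the right side is at most $\sum_{j\le k}S_j$ when $i=1$. For every $i$ it is at most $\ell(K\beta+2P)+\sum_{j=i+2}^kS_j$. Since $\ell(K\beta+2P)\le\beta n$, the constraints \eqref{window} hold.

For every message $m$, index $k$ and $\ell$-type $q$, draw the word $\mathbf X(m,k,q)$ independently and uniformly from the type class of $q$. Let $\mathbf y_k$ be the output in block $k+1$. The decoder picks the message with the largest score
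\[
\max_{q_1,\dots,q_K}\sum_k\hat I\big(\mathbf X(m,k,q_k);\mathbf y_k\big),
\]
where $\hat I$ is the empirical mutual information. This rule depends neither on the arrivals nor on $\rho$.

Condition on the arrivals. The outputs have conditional types $V_1,\dots,V_K$ with probability at most $\exp\{-\ell\sum_kD(V_k\|W|\tilde p_k)\}$. In that case the true score is at least $t=\sum_kI(\tilde p_k;V_k)$. Each other message reaches the score $t$ with probability at most $\poly e^{-\ell t}$. Using $\min\{1,u\}\le u^\rho$ and summing over conditional types, we bound the conditional probability of error by
\[
\poly\min_{0\le\rho\le1}M^\rho\exp\Big\{-\ell\sum_kg(\rho,\tilde p_k)\Big\}.
\]
There are polynomially many sequences $(a_k)$, and each has probability at most $e^{-\ell\sum_kJ(a_k)}$. By the uniform continuity of $g$ on $\rho\le1$, the probability of error is at most $\exp\{-K\ell\Gamma+(n-K\ell)R+o(n)\}$. So we achieve the exponent
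\begin{equation}
\frac{K\Gamma-cR}{K+c}=\Gamma-\frac{c(\Gamma+R)}{K+c}.\label{ach}
\end{equation}
If nature always announces $P$, the payoff is at most $C-R$. Hence $\Gamma_K^\beta(R)+R\le C$. Letting $\Gamma$ increase to $\Gamma_K^\beta(R)$ gives the lower bound of Theorem \ref{T2} for the limit inferior.

For Theorem \ref{T3}, the encoder knows all the $a_k$ at the start. It picks $\rho\in[0,1]$ maximizing $\frac1K\sum_kG(\rho,a_k)-\rho R$, and it lets $p_k$ attain $G(\rho,a_k)$. The payoff is then at least $\sE_{nc}(R)$. The analysis above applies unchanged, and we let $K\to\infty$ in \eqref{ach}.

\section{Converse Theorems}\label{C2}
Fix $K$. We pad each code with $x_0$ so that it consists of $K$ blocks of length $\ell=\lceil n/K\rceil$. The message is uniform, and $\mathcal D_m$ is the decoding set of $m$.

\subsection{A general bound}
\begin{lem}\label{gen}
Let $0<R'<R$. For each $n$, take a code of rate $R$, causal or not, with average probability of error $\varepsilon_n$. Let $A_n$ be an event of positive probability that depends only on the arrivals. Let $p_1,\dots,p_K$ be types, which may depend on $n$. Suppose that, given $A_n$, the input has type $p_k$ in block $k$ for all $k$ with probability at least $1/\poly$. Then
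\[
-\frac1n\log\varepsilon_n\le-\frac1n\log\Pr[A_n]+\sup_{\rho\ge0}\Big[\frac1K\sum_kg(\rho,p_k)-\rho R'\Big]+o(1).
\]
\end{lem}
\begin{proof}
It suffices to treat subsequences along which each $p_k$ has a limit $\bar p_k$. The supremum is lower semicontinuous in the types. We may therefore replace it by its value $T$ at $(\bar p_k)$, and assume $T<\infty$. By the minimax theorem, there are channels $V_k\ll W$ with
\[
\frac1K\sum_kD(V_k\|W|\bar p_k)\le T,\qquad\frac1K\sum_kI(\bar p_k;V_k)\le R'.
\]
Fix $R''\in(R',R)$ and positive $Q_k$ with $\frac1K\sum_kD(V_k\|Q_k|\bar p_k)<R''$. Let $\mathbf V,\mathbf W,\mathbf Q$ be the product laws over all the blocks, and let $\eta>0$.

Take $n$ large and $\mathbf x$ with the given block types. By Chebyshev's inequality, the outputs satisfying both $\mathbf V\le e^{n(T+\eta)}\mathbf W$ and $\mathbf V\le e^{nR''}\mathbf Q$ have $\mathbf V(\cdot|\mathbf x)$-probability at least $1/2$. Hence
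\[
\mathbf W(\mathcal D_m^c|\mathbf x)\ge e^{-n(T+\eta)}\big[\tfrac12-e^{nR''}\mathbf Q(\mathcal D_m)\big].
\]
Integrate over the part of $A_n$ on which the input has these types. The message is independent of $A_n$, so
\[
\varepsilon_n\ge e^{-n(T+\eta)}\Pr[A_n]\Big(\frac1{2\,\poly}-\frac{e^{nR''}}M\Big).
\]
The last fraction is exponentially small, and $\eta$ is arbitrary.
\end{proof}

If $R'\ge R_c$ and $\frac1K\sum_k\Lambda(p_k)\le P$, the supremum in Lemma \ref{gen} is attained in $[0,1]$. This follows from the definition of $R_c$ and concavity in $\rho$. Both applications below are of this kind.

\subsection{Linear and infinite buffers}
Fix $R'\in(R_c,R)$, and a strategy of nature that holds the payoff at rate $R'$ to at most $\Gamma_K^\beta(R')+\eta$. The encoder can finish any play by sending $x_0$. So every announcement of this strategy satisfies $J(a_k)\le K(\Gamma_K^\beta(R')+\eta)$.

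We let a given code play against this strategy. Let $\Omega_0$ be the sure event. Given $p_1,\dots,p_{k-1}$, let $a_k$ be nature's announcement. Let $p_k$ be the most likely input type in block $k$ on the event $\Omega_{k-1}\cap\{S_k\le\ell a_k\}$. Let $\Omega_k$ be the part of that event on which this type occurs. By causality, $\Omega_{k-1}$ is independent of $S_k$. Therefore
\[
\Pr[\Omega_k]\ge(\ell+1)^{-|\mathcal X|}\Pr[\Omega_{k-1}]\Pr[S_k\le\ell a_k]>0.
\]
Applying \eqref{window} on $\Omega_k$ shows that $p_k$ satisfies \eqref{legal}, because $\beta n\le K\beta\ell$.

The numbers $a_k$ are determined by the code and are not random. Thus Lemma \ref{gen} applies to $A_n=\bigcap_k\{S_k\le\ell a_k\}$. The uniform convergence in \eqref{cramer} gives $-\frac1n\log\Pr[A_n]=\frac1K\sum_kJ(a_k)+o(1)$. Hence
\[
\limsup_n-\frac1n\log\varepsilon_n\le\Gamma_K^\beta(R')+\eta\le\Gamma_K^\beta(R)+R-R'+\eta.
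\]
Let $\eta\downarrow0$ and $R'\uparrow R$. This bound and that of Section \ref{A2} differ by $O(1/K)$, and $K$ is arbitrary. So the limit exists, and Theorem \ref{T2} follows.

\subsection{Non-causal knowledge}
We use the observation, familiar from offline scheduling \cite{YU}, that storage is useless when the harvest is nondecreasing. Fix $a_1\le\dots\le a_K$ in $[0,P]$ with $J(a_k)<\infty$. Let $A_n=\bigcap_k\{S_k\le\ell a_k\}$, and let $(p_k)$ be the most likely tuple of block types given $A_n$. Then $\sum_{j\le k}(\Lambda(p_j)-a_j)\le0$ for every $k$.

For $\eta>0$, let $\lambda_k$ be the right derivative of $G(\rho,\cdot)$ at $a_k+\eta$. Then $\lambda_1\ge\dots\ge\lambda_K\ge0$. Concavity and summation by parts give
\[
\sum_k\big[g(\rho,p_k)-G(\rho,a_k+\eta)\big]\le\sum_k\lambda_k\big(\Lambda(p_k)-a_k-\eta\big)\le0.
\]
Let $\eta\downarrow0$, apply Lemma \ref{gen}, and let $R'\uparrow R$. The exponent is at most the expression in Theorem \ref{T3}, with $\mu$ the empirical distribution of $(a_k)$. Distributions with rational weights suffice in the infimum, so Theorem \ref{T3} follows.

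\section{Converse Bound for Sublinear Buffers}\label{C1}
We prove part 2) of Theorem \ref{T1}, allowing feedback and a decoder that knows the arrivals. Assume that $T=\sE_{sp}(R')$ is finite. Fix $\eta\in(0,1)$, and fix $\bar\rho$ with $(T+4)/\bar\rho\le(R-R')/2$.

We first show that for each $\rho\in[0,\bar\rho]$ there are $\lambda_\rho\ge0$ and $Q_\rho$ with
\begin{equation}
\psi(\lambda_\rho)+d_\rho(x,Q_\rho)-\lambda_\rho\Lambda(x)\le F(\rho)+\eta\quad\text{for all }x,\label{cert}
\end{equation}
and with $Q_\rho$ bounded away from zero uniformly in $\rho$. Let $a$ attain $F(\rho)$. By \eqref{dual} and the minimax theorem, some positive $Q$ satisfies $\sum_xp(x)d_\rho(x,Q)\le G(\rho,a)+\eta/2$ whenever $\Lambda(p)\le a$. Linear programming duality gives $\lambda\ge0$ with $d_\rho(x,Q)+\lambda(a-\Lambda(x))\le G(\rho,a)+\eta/2$ for all $x$. Add the inequality $\psi(\lambda)-\lambda a\le J(a)$. Finally, mix $Q$ with weight $1-e^{-\eta/(2\bar\rho)}$ of the uniform distribution. This proves the claim.

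Define the channel $V_\rho(y|x)=W(y|x)^sQ_\rho(y)^{1-s}e^{sd_\rho(x,Q_\rho)}$. Whenever $W(y|x)>0$,
\begin{equation}
\log\frac{V_\rho(y|x)}{W(y|x)}+\rho\log\frac{V_\rho(y|x)}{Q_\rho(y)}=d_\rho(x,Q_\rho).\label{tilt}
\end{equation}
Since $W\le V_\rho/Q_\rho\le1/Q_\rho$, we also have $|\log(V_\rho/Q_\rho)-R'|\le A$ there, for a constant $A$ independent of $\rho$. Choose $h>0$ and then $K$ so that
\[
\frac{\bar\rho^2}{2hK}+\frac{hA^2}2+hA\le\eta.
\]
After padding, we may assume $n=K\ell$ and $M\ge e^{(n-K)R}$.

We define an auxiliary law $\tilde{\mathbb P}$ block by block, with the same uniform message and the same code. Start from $u_1=0$, and let $\rho_k=h\lfloor u_k/h\rfloor$. In block $k$ the channel is $V_{\rho_k}$. Each arrival $E_i$ in that block has likelihood ratio $\exp\{\psi(\lambda_{\rho_k})-\lambda_{\rho_k}E_i\}$ with respect to its true law. After the block, set
\[
z_k=\frac1\ell\sum_{i\in\text{block }k}\log\frac{V_{\rho_k}(Y_i|X_i)}{Q_{\rho_k}(Y_i)}-R',
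\]
and let $u_{k+1}$ be the projection of $u_k+hz_k$ onto $[0,\bar\rho]$. Thus the tilting parameter rises whenever a block carries too much information.

For every $\rho\in[0,\bar\rho]$, we have $(u_{k+1}-\rho)^2\le(u_k-\rho)^2+2hz_k(u_k-\rho)+h^2A^2$. Summing over $k$ and using $|u_k-\rho_k|\le h$ gives
\begin{equation}
\frac1K\sum_k(\rho-\rho_k)z_k\le\eta.\label{regret}
\end{equation}
Let $L=\log(d\tilde{\mathbb P}/d\mathbb P)$, where $\mathbb P$ is the true law, and let $L_k$ be the contribution of block $k$. By \eqref{cert} and \eqref{tilt},
\[
L_k+\ell\rho_kz_k\le\ell\big(F(\rho_k)-\rho_kR'+\eta\big)+\lambda_{\rho_k}\sum_{i\in\text{block }k}(\Lambda(X_i)-E_i).
\]
The last sum is at most $B_n=o(\ell)$. This is the only place where the buffer size is used. The $\rho_k$ lie in a finite grid that does not depend on $n$. So the right side is at most $\ell(T+2\eta)$ for large $n$. Writing $\bar z=\frac1K\sum_kz_k$ and using \eqref{regret}, we get, almost surely,
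\begin{equation}
L/n+\rho\bar z\le T+3\eta\quad\text{for all }\rho\in[0,\bar\rho].\label{key}
\end{equation}

We have $\tilde{\mathbb P}[L<-n\eta]\le e^{-n\eta}$. Outside this event, \eqref{key} with $\rho=\bar\rho$ gives $\bar z+R'\le(R+R')/2$.

For a fixed sequence $\mathbf r$ of $K$ grid points, let $\mathbb Q_{\mathbf r}$ be the following law. The message is uniform. Independently of it, block $k$ has arrivals tilted by $\lambda_{r_k}$ and i.i.d.\ outputs with law $Q_{r_k}$. Under $\mathbb Q_{\mathbf r}$ the decoder is correct with probability at most $1/M$. On the event $\{(\rho_k)=\mathbf r\}$, we have $d\tilde{\mathbb P}/d\mathbb Q_{\mathbf r}=e^{n(\bar z+R')}$. Summing over $\mathbf r$ gives
\[
\tilde{\mathbb P}[\text{correct}]\le e^{-n\eta}+(1+\bar\rho/h)^Ke^{n(R+R')/2}/M\longrightarrow0.
\]
Finally, \eqref{key} with $\rho=0$ gives $\mathbb P[\text{error}]\ge e^{-n(T+3\eta)}\tilde{\mathbb P}[\text{error}]$. Letting $\eta\downarrow0$ completes the proof of Theorem \ref{T1}.

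\section{Comparison of the Exponents}\label{Comp}
The first three inequalities in \eqref{chain} follow from Theorems \ref{T1}--\ref{T3}, since more storage or more knowledge cannot hurt. We now prove the last one.

Write $L=\sE_r(R)\ge0$ and $k(\rho,a)=G(\rho,a)-\rho R$, and fix $m>L$. Let $a_0$ be the smallest $a\in[0,P]$ with $J(a)\le L$. If $k(\rho,a_0)\le m$ for all $\rho\in[0,1]$, then the point mass at $a_0$ gives $\sE_{nc}(R)\le L+m$.

Otherwise, let $\rho_*\in(0,1]$ be the smallest solution of $k(\rho,a_0)=m$. Let $a_1$ attain $F(\rho_*)$, and put $j=J(a_1)$. Then $k(\rho_*,a_1)\le L-j<m$. So $a_1<a_0$, and hence $j>L$. Let $\mu$ put mass
\[
\theta=\frac m{m+j-L}
\]
on $a_1$ and the rest on $a_0$. Then
\[
\int J\,d\mu\le L+\theta(j-L)\le L+m,\qquad\int k(\rho_*,a)\,d\mu\le(1-\theta)m+\theta(L-j)=0.
\]
For $\rho\ge\rho_*$, the integral of $k$ stays nonpositive, because $k(\rho,a)/\rho$ is nonincreasing. For $\rho\le\rho_*$, it is at most $k(\rho,a_0)\le m$. Thus $\sE_{nc}(R)\le L+2m$ in both cases. Letting $m\downarrow L$ proves \eqref{chain}.

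If $G(\cdot,a)$ is concave for every $a$, apply the minimax theorem to $\sE_{nc}$, with $\mu$ supported where $J$ is finite. This gives $\sE_{nc}=\sE_r$. The other assertion in part 1) of Theorem \ref{T4} is proved in the Appendix.

\section{Moderate Deviation Asymptotics}
In this section we also allow the EH-AWGN channel, with unit noise variance, $\Lambda(x)=x^2$ and $x_0=0$. For this channel,
\[
C(a)=\tfrac12\log(1+a),\qquad\nu=\frac1{2(1+P)},\qquad v_{\min}=\frac{P(P+2)}{2(1+P)^2}.
\]

\begin{theo}\label{T5}
Consider an EH-DMC or the EH-AWGN channel with an infinite buffer and $\sigma_E^2=\mathrm{Var}(E_1)<\infty$. Suppose that the combined dispersion $v=v_{\min}+\nu^2\sigma_E^2$ is positive. If $\delta_n>0$, $\delta_n\to0$ and $n\delta_n^2\to\infty$, then
\[
\lim_{n\to\infty}\frac{\log\varepsilon^*(n,C-\delta_n,\infty)}{n\delta_n^2}=-\frac1{2v}.
\]
\end{theo}

For the EH-AWGN channel, $v$ is the constant $V_{EG2}$ of \cite{SS}, so the converse in \cite[Theorem 5]{SS} is tight. The achievability bound stated there has the constant $P/(1+P)$. It is loose when $\sigma_E^2<2P^2$, and it cannot hold when $\sigma_E^2>2P^2$. In the proof we write $\delta=\delta_n$ and fix a small $\eta>0$.

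\subsection{Achievability}
Save energy for $n_0=\lceil\eta n\delta\rceil$ slots. Then use $K$ blocks of length $\ell=\lfloor(n-n_0)/K\rfloor$. Put
\[
\Delta_0=0,\qquad\Delta_k=\lceil(\ell P-S_k)^+\rceil,\qquad a_k=P-\Delta_{k-1}/\ell.
\]
In block $k$ we send a word whose first $j$ symbols cost at most $ja_k$, for every $j$. Each block thus repays the shortfall of the previous one.

Let $\mathcal G$ be the event that the saving phase harvests at least $n_0P/2$, and that the first $j$ slots of each block harvest at least $jP-n_0P/5$, for every $j$. As long as these inequalities hold, the buffer in block $k$ contains at least
\[
n_0P/2-\Delta_{k-1}-n_0P/5\ge n_0P/10-1,
\]
which is positive for large $n$. Once one of them fails, we send only $x_0$. Since $E_1\ge0$, we have $\mathbb E[e^{\lambda(P-E_1)}]\le e^{\lambda^2\mathbb E[E_1^2]/2}$ for $\lambda\ge0$. Doob's maximal inequality gives
\[
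\Pr[\mathcal G^c]\le e^{-n_0J(P/2)}+K\exp\Big\{-\frac{(n_0P/5)^2}{2\ell\,\mathbb E[E_1^2]}\Big\}.
\]
Fix $K$ so large that this is at most $e^{-n\delta^2/v}$ for large $n$. On $\mathcal G$ there are polynomially many possible levels $a$, and all satisfy $P-a=O(\delta)$.

For the AWGN channel, let $p_a=\mathcal N(0,a)$, and condition $p_a^\ell$ on $\ell a-1\le\|\mathbf x\|^2\le\ell a$. For a DMC, let $p^*\in\Pi$ attain $v_{\min}$. Fix $a'<P$ with $C-C(a')\le(\nu+\eta)(P-a')$, and let $p'$ attain $C(a')$. Mix $p^*$ with weight $(P-a)/(P-a')$ of $p'$, and round to a type $p_a$ by Lemma \ref{round} with $\kappa=0$. Condition $p_a^\ell$ on its type class.

In both cases, condition further on the first $j$ symbols costing at most $ja$, for all $j$. Every word of cost at most $\ell a$ has a cyclic shift with this property. This is the classical cycle lemma: start just after a maximum of the centered partial sums of the costs. So the resulting law is at most $\poly\,p_a^\ell$.

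Draw a word from this law independently for each message, block and level. For a message and a tuple of levels, let $\imath$ be the sum over blocks of $\log[W^\ell(\mathbf y_k|\mathbf x_k)/(p_{a_k}W)^\ell(\mathbf y_k)]$. The decoder looks for a unique message with $\imath>\log M+\eta n\delta$ for some tuple. By Markov's inequality and the union bound, a wrong message passes with probability at most $\poly e^{-\eta n\delta}$. This is negligible, since $n\delta\gg n\delta^2+\log n$.

Condition on arrivals in $\mathcal G$ and on the transmitted words. The true value of $\imath$ has mean at least $K\ell C-(\nu+\eta)\sum_k\Delta_k-O(1)$. For a DMC, this uses the concavity of $I(\cdot;W)$ and its Lipschitz continuity near $p^*$. For fixed $t>0$, the centered log moment generating function of $\imath$ at $-t\delta$ is $t^2n\delta^2(v_{\min}+o(1))/2$, uniformly. For a DMC this holds because the summands are bounded and $p_a\to p^*$. For the AWGN channel, both facts follow by direct Gaussian integration.

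As $\lambda\downarrow0$, we have $\lambda P-\psi(\lambda)=\lambda^2(\sigma_E^2+o(1))/2$. Also $\mathbb E[e^{\lambda\Delta_k}]\le2e^{\lambda+\ell(\lambda P-\psi(\lambda))}$, and the $\Delta_k$ are independent. The Chernoff bound now gives
\[
\frac{\log\Pr[\mathcal G,\ \imath\le\log M+\eta n\delta]}{n\delta^2}\le-t(1-\eta-\eta C)+\frac{t^2}2\big(v_{\min}+(\nu+\eta)^2\sigma_E^2\big)+o(1).
\]
Take $t=1/v$ and let $\eta\downarrow0$.

\subsection{Converse}
Put $u=(1+2\eta)\nu\sigma_E^2/v$ and $w=(1+2\eta)v_{\min}/v$, so that $\nu u+w=1+2\eta$. We read $0/0$ as $0$. Let $A=\{\sum_iE_i\le n(P-u\delta)\}$. We claim that
\begin{equation}
\liminf_n\frac{\log\Pr[A]}{n\delta^2}\ge-\frac{u^2}{2\sigma_E^2}.\label{md1}
\end{equation}
This is trivial if $\sigma_E=0$. Otherwise, fix $T$ and split the slots into $\lfloor n\delta^2/T\rfloor$ nearly equal groups. By the central limit theorem, each group has average at most $P-u\delta$ with probability tending to $\Phi(-u\sqrt T/\sigma_E)$, where $\Phi$ is the standard normal distribution function. So the left side of \eqref{md1} is at least $T^{-1}\log\Phi(-u\sqrt T/\sigma_E)$. Let $T\to\infty$.

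For a DMC and an input $\mathbf x$ of type $p$, let $\imath=\log[W^n(\mathbf Y|\mathbf x)/(pW)^n(\mathbf Y)]$. Let $\bar Q$ be the uniform mixture of $(pW)^n$ over all $n$-types. For the AWGN channel, use $\mathcal N(0,1+P)^n$ in both places. With $\gamma=n(C-(1+\eta)\delta)$,
\[
W^n(\mathcal D_m^c|\mathbf x)\ge\Pr[\imath\le\gamma\,|\,\mathbf x]-\poly e^\gamma\bar Q(\mathcal D_m).
\]
Averaging over the message and over $A$ gives
\begin{equation}
\varepsilon^*\ge\Pr[A]\Big(\inf_{\mathbf x}\Pr[\imath\le\gamma\,|\,\mathbf x]-\poly e^{-\eta n\delta}\Big),\label{md2}
\end{equation}
where $\mathbf x$ ranges over the inputs of cost at most $n(P-u\delta)$. For these inputs, $\imath$ has variance $O(n)$ uniformly, and its mean is at most $n(C-\nu u\delta)=\gamma+(w-\eta)n\delta$.

Take any sequence of such inputs. Pass to a subsequence along which the type, or the power in the Gaussian case, converges. Suppose that the limit does not achieve $C$, or that $v_{\min}=0$ and hence $w=0$. Then $\Pr[\imath\le\gamma\,|\,\mathbf x]\to1$ by Chebyshev's inequality. In the remaining case,
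\[
\frac1{n\delta^2}\log\mathbb E\big[e^{t\delta(\imath-\mathbb E\imath)}\big]\to\frac{t^2v'}2\quad\text{for all real }t,
\]
for some $v'\ge v_{\min}>0$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} shows that $(\imath-\mathbb E\imath)/(n\delta)$ obeys a large deviation principle with speed $n\delta^2$ and rate function $z^2/(2v')$. Hence the infimum in \eqref{md2} is at least $\exp\{-n\delta^2(w^2/(2v_{\min})+o(1))\}$. Finally,
\[
\frac{u^2}{2\sigma_E^2}+\frac{w^2}{2v_{\min}}=\frac{(1+2\eta)^2}{2v}.
\]
Letting $\eta\downarrow0$ completes the proof of Theorem \ref{T5}.

\section{Examples}\label{Ex}
\subsection{EH-BSC and EH-BEC}
Take a BSC or a BEC with $\Lambda(0)=0<\Lambda(1)$, as in \cite{SS}. The function $g(\rho,p)$ is concave in $p(1)$ and symmetric about $1/2$. So $G(\rho,a)$ is attained at $p(1)=\min\{a/\Lambda(1),1/2\}$ for every $\rho$, and it is concave in $\rho$. For $R_c<R<C$, the reliability function is therefore $\sE_r(R)$ for any buffer size that tends to infinity. Foreknowledge does not improve it.

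\subsection{A channel on which the exponent is almost tripled}
We prove part 2) of Theorem \ref{T4}. The channel below can be used in three ways. Steady signaling fails when there is a short blackout. A reliable burst fails when the total harvest is low. A fast burst fails through noise. Each failure has about the same exponent. An encoder with an infinite buffer can try the three in turn, so that all three failures are needed for an error.

Let $1/\xi\ge6$ be an integer, and put $T=\xi^{-5}$, $\gamma=6\xi^{-6}$ and $H=2\xi^{-3}$. There are four modes, with the following parameters.
\[
\begin{array}{c|cccc}
\text{mode }i&0&1&2&3\\\hline
\text{cost}&0&1&H&H\\
u_i&0&1&H&H/\xi\\
\rho_i&1/2&1/2&\xi^{-2}/\gamma&\xi/\gamma
\end{array}
\]
Let $r_i=r+\gamma(u_i-1+1/T)$, where $r$ is so large that $0<r_i\le2r_0$ for all $i$. Let $N$ be large. Mode $i$ is an erasure channel with $q_i=\lceil e^{Nr_i}\rceil$ inputs and erasure probability $\epsilon_i=e^{-N\rho_ir_i}$. The modes have disjoint input and output alphabets. The coding rate is $R=Nr$. Below, $O(1)$ refers to $N\to\infty$ and is uniform in $\rho\in[0,1]$, $a$, $p$ and $K$.

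If $p$ gives mass $\alpha_i$ to mode $i$, then $g(\rho,p)$ is within $\log4$ of the $\alpha$-average of the $g$ functions of the modes. Within mode $i$ the uniform input is best, and it gives $-\log[\epsilon_i+(1-\epsilon_i)q_i^{-\rho}]$. Hence
\begin{equation}
g(\rho,p)-\rho R\le N\sum_i\alpha_ik_i(\rho)+O(1),\qquad k_i(\rho)=\min\{\rho,\rho_i\}r_i-\rho r.\label{trop}
\end{equation}
Equality holds up to $O(1)$ when $p$ is uniform within each mode. Writing $t=\gamma\rho$, we have
\begin{equation}
k_i(\rho)\le t(u_i-1+1/T),\quad\text{with equality if }\rho\le\rho_i.\label{ki}
\end{equation}
Also $k_3\le H$ for every $\rho$. For $i=2,3$ and $\rho\ge2\rho_i$, we have $k_i\le k_0$.

Let $e_1=1+\xi^3$, $e_2=e_1+\xi$ and $j(a)=(e_2-a)/\xi+T(e_1-a)^+$. An arrival equals $0$ with probability $e^{-Nj(0)}$, equals $e_1$ with probability $e^{-N}$, and equals $e_2$ otherwise. Then $\psi(\lambda)=\min_{e\in\{0,e_1,e_2\}}[Nj(e)+\lambda e]+O(1)$, uniformly in $\lambda$. The function $j$ is convex, decreasing, and linear between these three points. So $J=Nj+O(1)$ on $[0,P]$. Moreover $P\uparrow e_2$. For large $N$ we have $R_c\le G(1,P)\le Nr_0+O(1)<R$. Using mode 1 alone shows that $R<C$.

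\emph{Finite buffers.} We bound $F(\rho)-\rho R$ in three ranges, omitting the factor $N$ and the $O(1)$ terms.
\begin{enumerate}
\item If $t\le2\xi$, each $k_i$ is at most the cost of mode $i$. Taking $a=P$ gives at most $e_2$.
\item If $2\xi\le t\le2\xi^{-2}$, then $k_3\le k_0$. Taking $a=e_1$ gives at most $1+t(e_1-1+1/T)\le1+4\xi$.
\item If $t\ge2\xi^{-2}$, then $k_2,k_3\le k_0$. Taking $a=P$ gives at most $t/T$, and taking $a=0$ gives at most $j(0)-t(1-1/T)$. Their average with weights $1-1/T$ and $1/T$ is $j(0)/T=1+O(\xi)$.
\end{enumerate}
Thus $\sE_r(R)\le N(1+O(\xi))+O(1)$.

\emph{Infinite buffer.} Let $K$ be a multiple of $\xi^{-3}$. The encoder uses inputs that are uniform within each mode, and puts all unspecified mass on mode 0. In the first $\xi K$ rounds it gives mass $\min\{a_k,1\}$ to mode 1. Let $z=\frac1K\sum_{k\le\xi K}(1-a_k)^+$.

If $z\le(1-\xi)/T$, it gives mode 1 the largest affordable mass in every later round. Otherwise it saves until round $(1-\xi^3)K$, and computes $y=\frac1K\sum_{k\le(1-\xi^3)K}a_k$. It then spreads the energy stored at that time evenly over the remaining rounds. It uses mode 2 if $y\ge1+3\xi^2$, and mode 3 if not. This is possible because at most $2K=H\xi^3K$ units are stored.

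Let $\bar a=\frac1K\sum_ka_k$ and $Z=\frac1K\sum_k(e_1-a_k)^+\ge z$. Let $\alpha_i$ now denote the average mass of mode $i$. Up to $O(1)$, the payoff is $N$ times
\begin{equation}
\frac{e_2-\bar a}\xi+TZ+\max_{0\le\rho\le1}\sum_i\alpha_ik_i(\rho).\label{three}
\end{equation}
We show that \eqref{three} is at least $3-O(\xi)$. Its three terms are nonnegative, so we may assume $Z\le3/T$. We evaluate the third term using the equality in \eqref{ki}.
\begin{enumerate}
\item Suppose $z\le(1-\xi)/T$. The first phase stores at least $K(\xi^4-Z)\ge KZ$, which covers every later shortfall. So $\alpha_1=1-z$. At $\rho=1/2$, the third term is at least $\frac\gamma2(1/T-z)\ge3$.
\item Suppose that mode 2 is used. At $t=\xi^{-2}$, the third term is at least $\xi^{-2}(y-1)\ge3$.
\item Suppose that mode 3 is used. Then $\bar a\le y+2\xi^3\le1+O(\xi^2)$, so the first term is at least $1-O(\xi)$. The second is at least $Tz\ge1-\xi$. Mode 3 receives energy $\alpha_3H\ge y-\xi$, and $y\ge(1-\xi^3)e_1-Z$. At $t=\xi$, the third term is therefore at least $y-2\xi\ge1-O(\xi)$.
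\end{enumerate}
Letting $K\to\infty$ in Theorem \ref{T2} gives $\sE_\infty(R)\ge N(3-O(\xi))-O(1)$. Choosing $\xi$ small and then $N$ large completes the proof.

\subsection{A small channel on which all three exponents differ}
We prove part 3) of Theorem \ref{T4}. The channel is adapted from Gallager's example in which the best input distribution jumps with $\rho$ \cite[Sec.~5.6]{Gal}. Choose the unit of energy so that $P=1/2$. The output alphabet is $\mathbb Z_4$, and $x_0$ produces a uniform output. The other inputs are pairs $(j,x)\in\{1,2\}\times\mathbb Z_4$, each of cost 1. The output for $(j,x)$ is $x$ plus noise with law
\[
w_1=(1-3t,t,t,t),\qquad w_2=\tfrac12(1-u,1-u,u,u).
\]
Let $g_j(\rho)=\rho\log4-(1+\rho)\log\sum_zw_j(z)^s$ and $C_j=g_j'(0)=\log4-H(w_j)$, where $H(\cdot)$ is the entropy. If $p$ has mass $\alpha_j$ on mode $j$, then \eqref{dual} with uniform $Q$ gives $g(\rho,p)\le\alpha_1g_1+\alpha_2g_2$. By convexity and symmetry in $Q$, equality holds when $p$ is uniform within each mode. Hence $G(\rho,a)=a\max_jg_j(\rho)$ for $a\le1$, and
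\[
\sE_r(R)=\max_jL_j(R),\qquad L_j(R)=\max_{0\le\rho\le1}[\psi(g_j(\rho))-\rho R].
\]
Note that $L_j(R)>0$ exactly when $R<PC_j$.

\emph{Choice of parameters.} The derivative $g_j''$ is $-s^3$ times the variance of $\log w_j$ under the law proportional to $w_j^s$. For $t\in[0.06,0.07]$, $g_1''$ is bounded away from zero on $[0,1]$. On this interval of $t$, $H(w_1)$ increases through $\log2$. As $u\downarrow0$, $g_2''\to0$ uniformly on $[0,1]$ and $H(w_2)\to\log2$. Fix $u>0$ so small that $g_1-g_2$ is strictly concave on $[0,1]$ for all these $t$, and that $C_1=C_2$ at an interior point $t_0$. Since $g_1(0)=g_2(0)$,
\begin{equation}
\text{no }\rho\in(0,1]\text{ has both }g_1(\rho)=g_2(\rho)\text{ and }g_1'(\rho)=g_2'(\rho).\label{trans}
\end{equation}

At $t=t_0$ we have $g_1<g_2$ on $(0,1]$. Fix $R_1\in(Pg_2(1),PC_2)$. Then $L_1(R_1)<L_2(R_1)$ and $g_1(1)<g_2(1)$. Decrease $t$ slightly, so that these inequalities persist and $C_1>C_2$. Now $L_1(PC_2)>0=L_2(PC_2)$. So there is $R\in(R_1,PC_2)$ with $L_1(R)=L_2(R)=:L>0$. It satisfies $R_c\le Pg_2(1)<R<C$.

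Let $\rho_j$ attain $L_j(R)$. It lies in $(0,1)$, because $L>0$ and $\psi(g_j(1))\le Pg_j(1)<R$. Put $\lambda_j=g_j(\rho_j)$ and $\hat a_j=\psi'(\lambda_j)$, so that $\hat a_jg_j'(\rho_j)=R$. If $\lambda_1=\lambda_2$, then $\rho_1=\rho_2$, and \eqref{trans} is violated. The arrivals are not constant, so $\psi$ is strictly concave and $\hat a_1\ne\hat a_2$. The function $\Delta_j(a)=J(a)+\lambda_ja-\psi(\lambda_j)$ is convex, nonnegative and lower semicontinuous, and it vanishes only at $\hat a_j$. Therefore $\Delta:=\min_a\max_j\Delta_j(a)>0$.

\emph{Storage helps.} Fix a rational $\tau\in(0,1/2]$ with $\tau P\le\beta$, and let $\tau K$ be an integer. The encoder saves for $\tau K$ rounds and observes the average announcement $\bar a$. It picks $j$ with $\Delta_j(\bar a)\ge\Delta$. In each later round it gives mass $a_k+\tau\bar a/(1-\tau)\le1$ to mode $j$. Evaluated at $\rho_j$, the payoff is at least
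\[
L+\frac1K\sum_k\Delta_j(a_k)\ge L+\tau\Delta.
\]
By Theorem \ref{T2}, $\sE_\beta(R)\ge L+\tau\Delta>\sE_r(R)$.

\emph{Foreknowledge helps.} Define $h(\alpha_1,\alpha_2)=\max_{0\le\rho\le1}[\alpha_1g_1+\alpha_2g_2-\rho R]$. Put $h_1(a)=h(a,0)$, $h_2(a)=h(0,a)$ and $\phi_j=J+h_j$. Each $\phi_j$ is convex, with $\phi_j\ge L+\Delta_j$ and $\phi_j(\hat a_j)=L$. By Jensen's inequality,
\[
U:=\sE_{nc}(R)=\min_a\max_j\phi_j(a)>L.
\]
A minimizer $a^*$ lies between $\hat a_1$ and $\hat a_2$ and has $\phi_1(a^*)=\phi_2(a^*)$. Otherwise a small move toward one of the $\hat a_j$ would lower the maximum. Hence $J(a^*)\le L$, and $h^*:=h_1(a^*)=h_2(a^*)$ is positive.

Let $\rho_j^*\in(0,1)$ be the unique maximizer of $a^*g_j(\rho)-\rho R$. By \eqref{trans}, $\rho_1^*\ne\rho_2^*$. This has two consequences. First, on the triangle $\{\alpha\ge0:\alpha_1+\alpha_2\le a^*\}$ we have $h\le h^*$, with equality only at the two vertices $(a^*,0)$ and $(0,a^*)$. Second, $g_j$ is strictly larger than $g_{3-j}$ near $\rho_j^*$. By continuity of the maximizer, $h(\alpha)\le h_j(\alpha_1+\alpha_2)$ on a neighborhood of the $j$th of these vertices. Take both neighborhoods open, with radius less than $a^*/4$.

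Fix $K>4/a^*$. Nature announces $a^*$ in the first $K-1$ rounds. In the last round it announces $a^*+\epsilon(\hat a_j-a^*)$, where $j$ is the mode with the larger total mass so far. Let $\alpha$ be the final vector of average masses, so that $\alpha_1+\alpha_2\le\frac1K\sum_ka_k$. The payoff is at most $\frac1K\sum_kJ(a_k)+h(\alpha)$.

Suppose that $\alpha$ lies in one of the two neighborhoods. It must be the $j$th, since the last round contributes less than $a^*/4$. By convexity, the payoff is then at most $\frac1K\sum_k\phi_j(a_k)\le U-\epsilon(U-L)/K$. Outside the neighborhoods, compactness gives $h(\alpha)\le h^*-c$ for some $c>0$ and all small $\epsilon$. The payoff is then at most $U-c+\epsilon L$. For small $\epsilon$, we conclude that $\sE_\infty(R)\le\Gamma_K^\infty(R)<\sE_{nc}(R)$.

\section{Discussion of Results and Conclusion}
For rates between $R_c$ and capacity, we have found the reliability function of the EH-DMC with unbounded sublinear, linear and infinite buffers. All unbounded sublinear buffers give the same exponent $\sE_r$. A linear buffer can give a larger one. An analysis based on an infinite buffer can therefore overstate the exponent of every fixed battery by a factor close to three. As the battery grows, the limiting ratio is never more than three.

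Shenoy and Sharma conjectured that a more variable harvest degrades performance. Our formulas give a version of this statement for vanishing errors. If the arrival law increases in the convex order, then $P$, $C$ and $R_c$ are unchanged, while $\psi$ and $J$ can only decrease. So none of the three exponents increases. In the moderate deviations regime, the effect is exactly the term $\nu^2\sigma_E^2$.

We have not determined the reliability function at low rates, which is open even for ordinary DMCs. The exact exponent for a buffer of fixed size also remains open.

\appendices
\section{Channels with linearly independent rows}
We complete the proof of part 1) of Theorem \ref{T4}. The function $I(\cdot;W)$ is now strictly concave, so $\Pi=\{p^*\}$. Put $f(\rho,p)=g(\rho,p)/\rho$ and $f(0,p)=I(p;W)$.

The function $\sum_xp(x)d_\rho(x,Q)/\rho$ extends smoothly to a neighborhood of $(0,p^*,Q^*)$. At this point it is stationary in $Q$ on the simplex, with a positive definite Hessian. By the implicit function theorem, convexity in $Q$ and \eqref{dual}, $f$ is smooth near $(0,p^*)$. There $\partial_\rho f(0,p^*)=-v_{\min}/2<0$. The Hessian of $f(0,\cdot)$ at $p^*$ is the form $\zeta\mapsto-\sum_y(\zeta W)(y)^2/Q^*(y)$, which is negative definite. So there are $A,c>0$ and a convex product neighborhood of $(0,p^*)$ on which $f-A\rho^2$ is jointly concave and $\partial_\rho f\le-c$.

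As $\rho\downarrow0$ and $a\uparrow P$, we have $G(\rho,a)/\rho\to C$. To see this, mix $p^*$ with a vanishing mass on $x_0$. Since $f(\rho,p)\le I(p;W)$, the maximizers in $G(\rho,a)$ converge to $p^*$. Hence there are $\rho_0\in(0,1]$ and $a_0<P$ such that they lie in the neighborhood above whenever $0<\rho\le\rho_0$ and $a\in[a_0,P]$.

For such $a$, put $f_a(\rho)=G(\rho,a)/\rho$. Then $f_a-A\rho^2$ is concave and $f_a+c\rho$ is nonincreasing on $(0,\rho_0]$. In the sense of distributions,
\[
(\rho f_a)''=2f_a'+\rho f_a''\le-2c+2A\rho.
\]
Decrease $\rho_0$ so that $\rho_0\le c/A$ and $\rho_0C<J(a_0)$. Then $G(\cdot,a)$ is concave on $[0,\rho_0]$ for every $a\in[a_0,P]$. Moreover, for $\rho\le\rho_0$ the minimum defining $F(\rho)$ is attained in $[a_0,P]$.

Let $R\ge G(\rho_0,P)/\rho_0$. This threshold is below $C$, because $v_{\min}>0$. For $\rho\ge\rho_0$ and $a\le P$ we have $G(\rho,a)\le\rho R$. So the maximum in $\sE_{nc}(R)$ may be restricted to $[0,\rho_0]$. Restrict $\mu$ to the points of $[a_0,P]$ where $J$ is finite, and apply the minimax theorem. We obtain
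\[
\sE_{nc}(R)\le\max_{0\le\rho\le\rho_0}[F(\rho)-\rho R]\le\sE_r(R).
\]
The reverse inequality is immediate from the definitions.

\end{document}
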